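# Exact Confidence Intervals with Optimal PAC Sizes for Symmetric Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A confidence interval has two failure probabilities: the probability $p$ of missing the parameter, and the probability $\delta$ of being longer than promised. We determine how its size must depend on both when the parameter is the center of an unknown symmetric distribution $P$. We construct a data-driven interval whose coverage is exactly $1-p$ for every sample size. If $\log(1/p)=o(n)$, then with probability $1-e^{-\beta n}$ its length is at most $2z(W+o(1))/\sqrt n$. Here $z$ is the two-sided normal quantile, and $W^{-2}$ is the least Fisher information within Kullback–Leibler divergence $\beta$ of $P$. A matching lower bound shows that this one interval has the best possible tail exponent for its length, at every $P$ and every $\beta$. Under a moment condition of any order $q\ge1$ we prove a finite-sample bound with the sharp minimax constant. These results improve the guarantee of the resampled median-of-means method in its rate, its dependence on $\delta$, its constant and its sample size requirement.

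## 1 Introduction

No informative confidence interval for the mean is valid under all distributions (Bahadur and Savage, 1956). Symmetry removes this obstacle, because flipping the signs of residuals gives exact tests however heavy the tails are. What remains is to control the length of the resulting interval, usually by a probably approximately correct (PAC) bound.

Tamás, Szentpéteri and Csáji (2024) combined the sign perturbations of Csáji et al. (2015) with median-of-means estimates. Their resampled median-of-means (RMM) interval is exact, and its PAC bound has the rate that is optimal for mean estimation *without* symmetry. Intervals under other restrictions on the distribution are given by Devroye et al. (2016), Hammouda et al. (2026) and Rubtsov (2026).

Symmetry is known to allow more. The rate $n^{-1/2}$ needs no moments (Hodges and Lehmann, 1963; Schuster and Narvarte, 1973). The Fisher information bound is attainable asymptotically (Beran, 1974; Stone, 1975), and Gupta et al. (2023) prove a finite-sample version for point estimation. Faster rates under shape constraints are obtained by Compton and Valiant (2025) and Wang and Gao (2026). For bounded means, Deep et al. (2025) and Ming et al. (2026) find the optimal typical length when $p$ is exponentially small. To our knowledge, the optimal tail of the length itself, which is what a PAC bound measures, has not been determined.

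In this paper we introduce the *resampled smoothed score* (RSS) interval and prove that it attains this optimum. Estimating a score from a smoothed sample is Stone's idea, and our preliminary test of symmetry is a variant of Butler's (1969). The new step is a deterministic analysis of their combination. For every data set, the accepted parameters form an interval whose length is controlled by a convex functional of the empirical distribution. This gives sharp bounds even for exponentially small $\delta$.

## 2 Sizes of Confidence Intervals

We observe $Y=(Y_1,\dots,Y_n)$ and use the following assumptions.

**A1.** $Y_1,\dots,Y_n$ are independent and identically distributed.

**A2.** The law $P$ of $Y_1-\mu$ is symmetric about zero.

**A3.** $\mathbb E|Y_1-\mu|^q\le M$ for some $q>0$ and $M>0$.

An interval, possibly randomized, is *valid* if it contains $\mu$ with probability at least $1-p$ whenever A1 and A2 hold. Let $\bar\Phi$ be the standard normal tail function, and put
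$$L\doteq\log(2/p),\qquad z\doteq\bar\Phi^{-1}(p/2).$$
Then $z\le\sqrt{2L}$, and $\sqrt L\le Cz$ if $p\le1/2$. The letter $C$ denotes absolute constants which may change from line to line. We set $\operatorname{diam}(\emptyset)=0$.

The result that we improve is the following.

**Theorem 2.1** (Tamás et al., 2024, Theorem 4.3). *Assume A1–A3 with $q\in(1,2]$. Let $p=r/m$, $k=\lceil8\log(20(m-r)/\delta)\rceil$ and $n\ge k(k+8\log k)$. With probability at least $1-\delta$, the RMM interval with $k$ blocks has length at most*
$$8M^{1/q}\left(\frac{12\log(10(m-r)/\delta)}{n}\right)^{1-1/q}.\tag{1}$$

The closest result with a sharp constant is Theorem 1 of Gupta et al. (2023). For a symmetric law with variance $\sigma^2$, their estimator has error at most $(1+\gamma)\sqrt{2L/(nI_r)}$ with probability $1-p$. Here $\gamma=(\log(1/p)/n)^{1/13}$ is assumed small, and $I_r$ is the Fisher information after Gaussian smoothing at a supplied radius $r\in[\gamma\sigma,\sigma]$. This bounds the error of a point estimate. It involves neither exact coverage nor the second probability $\delta$.

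We now define our benchmark. The Fisher information of a law $Q$ is
$$I(Q)\doteq\sup_{v\in C_c^1(\mathbb R)}\int(2v'-v^2)\,dQ.\tag{2}$$
It is finite exactly when $Q$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral (Huber and Ronchetti, 2009, Theorem 4.2). For a class $\mathcal P$ of laws symmetric about zero and $\beta\ge0$, let
$$W(\mathcal P,\beta)\doteq\sup\big\{I(Q)^{-1/2}:\ \mathrm{KL}(Q\|P)\le\beta\ \text{ for some }P\in\mathcal P\big\}.\tag{3}$$
A sample from $P$ resembles one from $Q$ with probability about $e^{-n\mathrm{KL}(Q\|P)}$. Thus (3) describes the least informative samples that occur with probability $e^{-\beta n}$.

Let $\mathcal P_q$ be the class of symmetric laws with $\int|t|^q\,dP\le1$, and write $W_q(\beta)\doteq W(\mathcal P_q,\beta)$.

**Lemma 2.1.** *For all $q>0$ and $\beta\ge0$, we have $0<e^{\beta/q}W_q(0)\le W_q(\beta)\le e^{1+\beta/q}$.*

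*Proof.* The class $\mathcal P_q$ contains a normal law, so $W_q(0)>0$. Dilate a member of $\mathcal P_q$ by $e^{\beta/q}$ to get $Q$. Let $P$ equal $e^{-\beta}Q$ plus an atom of mass $1-e^{-\beta}$ at zero. Then $P\in\mathcal P_q$ and $\mathrm{KL}(Q\|P)\le\beta$, which gives the lower bound.

For the upper bound, let $P\in\mathcal P_q$, $\mathrm{KL}(Q\|P)\le\beta$ and $b=I(Q)^{-1/2}>0$. The density $f$ of $Q$ is at most $\frac12\int|f'|\le1/(2b)$, so $\int\log|t|\,dQ\ge\log b-1$. The variational formula for the divergence gives $q\int\log|t|\,dQ\le\beta+\log\int|t|^qdP\le\beta$. □

## 3 Resampling the Score

We first construct an exact test of $H_0:\mu=\theta$. Set
$$\varepsilon\doteq(L/n)^{1/16},\qquad\lambda\doteq\varepsilon^7,\qquad\eta\doteq\varepsilon/\sqrt L.$$
The main construction is used when $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, small enough for the estimates below. Throughout, $\alpha$ is a vector of independent Rademacher signs and $\alpha x$ is the coordinatewise product.

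**A preliminary screen.** For $x\in\mathbb R^n$, let $F_x$ be its empirical distribution function and $s(x)$ the $\lceil2n/3\rceil$-th smallest of the $|x_i|$. Call $x$ *$(u,v)$-symmetric* if
$$F_x(t)\le F_{-x}(t+u)+v\quad\text{and}\quad F_{-x}(t)\le F_x(t+u)+v\qquad\text{for all }t.$$
Let $D(x)$ be the least $v\ge0$ for which $x$ is $(v\,s(x),v)$-symmetric. Clearly $D(x)\le\|F_x-F_{-x}\|_\infty$.

Order the coordinates by decreasing magnitude. Every value of $n(F_{\alpha x}-F_{-\alpha x})$ is then a partial sum of one simple random walk with at most $n$ steps. The maximal form of Hoeffding's inequality gives
$$\mathbb P\big(D(\alpha x)\ge\lambda\big)\le2e^{-n\lambda^2/2}=2e^{-L/(2\varepsilon^2)}<p.\tag{4}$$

**The statistic.** Let $\varphi_h$ be the $N(0,h^2)$ density. If $s=s(x)>0$, put $h=\varepsilon s$, $\tau=\varepsilon/s$, and
$$f(t)\doteq\frac1n\sum_i\varphi_h(t-x_i),\qquad g(t)\doteq\frac{f(t)+f(-t)}2,\qquad\chi\doteq-\frac{g'}{g+\tau},$$
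$$J(x)\doteq\int\frac{g'^2}{g+\tau},\qquad a_i\doteq\frac{(\chi*\varphi_h)(x_i)}{\sqrt{nJ(x)}},\qquad T(x)\doteq\sum_ia_i.$$
If $s(x)=0$, put $a_i=0$ and $T(x)=0$. The function $\chi$ is odd and does not change when signs are flipped. With Jensen's inequality this gives
$$T(\alpha x)=\sum_i\alpha_ia_i,\qquad\sum_ia_i^2\le1,\tag{5}$$
because $\frac1n\sum_i(\chi*\varphi_h)(x_i)^2\le\int\chi^2f=\int\chi^2g\le J$.

Let $U$ be uniform on $(0,1)$ and let $\xi$ be standard logistic, independent of each other and of everything else. Define $c(x)$ as the solution $c\ge0$ of
$$\mathbb P\big(D(\alpha x)\le\lambda(1+U),\ |T(\alpha x)+\eta\xi|\le c\big)=1-p.\tag{6}$$
The left side is continuous and strictly increasing in $c$, and it starts at zero. By (4), the solution exists and is unique.

**Small samples.** If $\varepsilon>\varepsilon_0$, we use Butler's test with random tie-breaking. Draw independent standard normal variables $\xi_i$, order $\mathbb R^2$ lexicographically, and put $r_i=(Y_i-\theta,\xi_i)$. Define
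$$K(\theta)\doteq\max_{t\in\mathbb R^2}\big|\#\{i:r_i\le t\}-\#\{i:-r_i\le t\}\big|.$$
Let $K^*\doteq\max_{k\le n}|\alpha_1+\dots+\alpha_k|$, and let $\kappa$ be the $(1-p)$-quantile of $K^*+U$.

> **Algorithm 1: RSS Hypothesis Test (for $\mu=\theta$)**
>
> Inputs: sample $Y$, significance level $p\in(0,1)$.
>
> 1. Draw $U,\xi,\xi_1,\dots,\xi_n$ and put $x=Y-\theta$.
> 2. If $\varepsilon\le\varepsilon_0$, accept if and only if $D(x)\le\lambda(1+U)$ and $|T(x)+\eta\xi|\le c(x)$.
> 3. If $\varepsilon>\varepsilon_0$, accept if and only if $K(\theta)+U\le\kappa$.

**Theorem 3.1.** *Assume A1 and A2. For every $n$ and $p\in(0,1)$, Algorithm 1 accepts $\theta=\mu$ with probability exactly $1-p$.*

*Proof.* Given $x=(|Y_i-\mu|)_i$, the vector $Y-\mu$ is distributed as $\alpha x$. Since $c(\alpha x)=c(x)$, the claim for Step 2 is (6). In Step 3 the pairs $r_i$ are symmetric, and the $2n$ pairs $\pm r_i$ are almost surely distinct. Ordering them by magnitude shows that $K(\mu)$ has the law of $K^*$. □

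The critical value is nearly the normal quantile, whatever the data are. The next lemma is proved in the supplement.

**Lemma 3.1.** *Let $\varepsilon\le\varepsilon_0$. For every $x\in\mathbb R^n$ we have $c(x)\le z+C\varepsilon\sqrt L$. If $s(x)>0$, then $\sqrt{J(x)}\ge0.66/s(x)$.*

## 4 Confidence Intervals

Let $\Theta_n$ be the set of all $\theta$ accepted by Algorithm 1, with the same auxiliary variables for every $\theta$. It does not depend on $\delta$, $q$ or $M$.

**Theorem 4.1.** *Assume A1 and A2. Then $\Theta_n$ is an interval, possibly empty, and $\mathbb P(\mu\in\Theta_n)=1-p$. If A3 also holds and $n\ge72L$, then for every $\delta\in(0,1)$*
$$\mathbb P\left(\operatorname{diam}(\Theta_n)>9\,(7M)^{1/q}\,\delta^{-3/(qn)}\sqrt{\frac{\log(2/p)}n}\right)\le\delta.\tag{7}$$

The size in (7) is smaller than (1) whenever Theorem 2.1 applies. Indeed, its hypotheses give $k\ge24$, hence
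$$L/n\le y\doteq\log(10(m-r)/\delta)/n\le1/392.$$
The ratio of the two sizes is at most $9.1\cdot7^{1/q}\sqrt y\,/\,(8(12y)^{1-1/q})$. This is log-linear in $1/q$, and it is below one at $q=1$ and at $q=2$.

For the proof, write $s_\theta,J_\theta,T_\theta,c_\theta$ for the values at $x=Y-\theta$. The function $s_\theta$ is 1-Lipschitz. The vector $Y-\theta$ is $(u,v)$-symmetric if and only if, for all $t$,
$$F_Y(t)\le F_{-Y}(t-2\theta+u)+v,\qquad F_{-Y}(t)\le F_Y(t+2\theta+u)+v.\tag{8}$$
Suppose that (8) holds at $\theta_1<\theta_2$, with $u_1$ and $u_2$ respectively. Chaining the first inequality at $\theta_2$ with the second at $\theta_1$ gives
$$F_Y(t)-F_Y\big(t-2(\theta_2-\theta_1)+u_1+u_2\big)\le2v\qquad\text{for all }t.\tag{9}$$

**Lemma 4.1.** *For $v<1/3$, the set $G_v\doteq\{\theta:D(Y-\theta)\le v\}$ is an interval. If it has more than one point, then $0<s_\theta\le2s_\mu/(1-v/2)$ on $G_v$.*

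*Proof.* Take $u=vs_\theta$ in (8). The first inequality is preserved when $\theta$ decreases and the second when $\theta$ increases. So $G_v$ is an interval.

Suppose that $s$ vanishes at one of two points $\theta_1<\theta_2$ of $G_v$. Then $F_Y$ has a jump of at least $2/3$, and $u_1+u_2\le v(\theta_2-\theta_1)$. This contradicts (9).

For the upper bound, we may assume $\theta\ge\mu$ by reflection. The first inequality of (8) at $t=\mu+s_\mu$ shows that more than a third of the observations are at least $2\theta-\mu-s_\mu-vs_\theta$. This number is therefore at most $\mu+s_\mu$. Hence $s_\theta\le s_\mu+\theta-\mu\le2s_\mu+vs_\theta/2$. □

For $h,\tau>0$, define the regularized information
$$I_{h,\tau}(Q)\doteq\int\frac{\big((Q*\varphi_h)'\big)^2}{Q*\varphi_h+\tau}.$$
It is translation invariant and nonincreasing in $\tau$. Since $(a,b)\mapsto a^2/(b+\tau)$ is convex, it satisfies Jensen's inequality for mixtures of laws. In particular, it is nonincreasing in $h$. Let $\hat P_n$ be the empirical distribution of the $Y_i-\mu$.

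The next lemma is the deterministic core of the analysis. Dots denote derivatives in $\theta$, and the proof is in the supplement.

**Lemma 4.2.** *Let $\varepsilon\le\varepsilon_0$, and suppose that $G\doteq G_{2\lambda}$ has more than one point. Then $T_\theta$ and $c_\theta$ are locally Lipschitz on $G$, and almost everywhere on $G$*
$$\dot T_\theta\le-(1-C\varepsilon)\sqrt{nJ_\theta},\qquad|\dot c_\theta|\le C\varepsilon^3\sqrt n/s_\theta.\tag{10}$$
*Moreover, for every $\theta\in G$,*
$$J_\theta\ge(1-C\varepsilon)\,I_{\varepsilon s_\theta,\ \varepsilon/s_\theta}(\hat P_n).\tag{11}$$

*Proof of Theorem 4.1.* The coverage follows from Theorem 3.1. We show that for every data set $\Theta_n$ is an interval and, if $n\ge72L$,
$$\operatorname{diam}(\Theta_n)\le9s_\mu\sqrt{L/n}.\tag{12}$$

Let $\varepsilon\le\varepsilon_0$. As $\Theta_n\subseteq G$, we may assume that $G$ has more than one point. By (10) and Lemma 3.1, both $T_\theta-c_\theta$ and $T_\theta+c_\theta$ decrease on $G$. Hence
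$$\Theta_n=\{\theta\in G_{\lambda(1+U)}:\ T_\theta-c_\theta\le-\eta\xi\le T_\theta+c_\theta\}$$
is an interval. Between two accepted points $\theta_1,\theta_2$, the statistic changes by at most $c_{\theta_1}+c_{\theta_2}$. Integrating (10) gives
$$\operatorname{diam}(\Theta_n)\le\frac{2\,(z+C\varepsilon\sqrt L)}{\sqrt{n\,\inf_{\theta\in G}J_\theta}}.\tag{13}$$
Lemmas 3.1 and 4.1 give $\sqrt{J_\theta}\ge0.33(1-\lambda)/s_\mu$. Since $2\sqrt2/0.33<8.6$, inequality (12) follows.

Let $\varepsilon>\varepsilon_0$. Each difference of counts in $K(\theta)$ is monotone in $\theta$, so $\Theta_n$ is an intersection of intervals. If $\theta$ is accepted and $K(\theta)=k$, then
$$p=\mathbb P(K^*+U>\kappa)\le\mathbb P(K^*\ge k)\le2e^{-k^2/(2n)}.$$
Taking the second coordinate of $t$ large, we see that $Y-\theta$ is $(0,v)$-symmetric with $v=\sqrt{2L/n}\le1/6$. If two accepted points are at distance $d>0$, then by (9) every interval $(t-2d,t]$ has empirical mass at most $2v$. Covering $[\mu-s_\mu,\mu+s_\mu]$ by such intervals gives $2/3\le2v(s_\mu/d+1)$. Thus $d\le6vs_\mu$, which implies (12).

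Finally, $s_\mu>R$ requires that more than $n/3$ of the $|Y_i-\mu|$ exceed $R$. Chernoff's binomial bound and $27/4<7$ yield
$$\mathbb P(s_\mu>R)\le\big(7\,\mathbb P(|Y_1-\mu|>R)\big)^{n/3}.\tag{14}$$
Markov's inequality with $R=(7M)^{1/q}\delta^{-3/(qn)}$ proves (7). □

We turn to sharp bounds. The first one needs no moment condition.

**Theorem 4.2.** *Assume A1 and A2, and let $p\le1/2$ and $\varepsilon\le\varepsilon_0$. For $w,R>0$ put*
$$\beta_*\doteq\inf\big\{\mathrm{KL}(Q\|P):\ I_{3\varepsilon R,\ 2\varepsilon/w}(Q)\le w^{-2}\big\}.$$
*Then*
$$\mathbb P\left(\operatorname{diam}(\Theta_n)>(1+C\varepsilon)\frac{2zw}{\sqrt n}\right)\le e^{-n\beta_*}+\big(7\,\mathbb P(|Y_1-\mu|>R)\big)^{n/3}.\tag{15}$$

*Proof.* Let $\mathcal E$ be the event $\{I_{3\varepsilon R,2\varepsilon/w}(\hat P_n)\le w^{-2}\}$. Suppose that $\mathcal E$ fails, $s_\mu\le R$, and $G$ has more than one point. Take $\theta\in G$.

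If $s_\theta\le w/2$, then $J_\theta\ge w^{-2}$ by Lemma 3.1. Otherwise $w/2<s_\theta\le3R$ by Lemma 4.1, so (11) and the monotonicity of $I_{h,\tau}$ give $J_\theta\ge(1-C\varepsilon)w^{-2}$. Thus (13) gives the required size. In view of (14), it remains to bound $\mathbb P(\mathcal E)$.

We use the argument of Csiszár (1984). Assume $\mathbb P(\mathcal E)>0$, and let $\tilde P$ be the conditional law of $Y-\mu$ given $\mathcal E$. All its marginals equal $Q=\mathbb E[\hat P_n\mid\mathcal E]$. By Jensen's inequality, $I_{3\varepsilon R,2\varepsilon/w}(Q)\le w^{-2}$. Therefore
$$-\log\mathbb P(\mathcal E)=\mathrm{KL}(\tilde P\|P^{\otimes n})\ge n\,\mathrm{KL}(Q\|P)\ge n\beta_*.\qquad□$$

Under A3 the regularization can be removed. This gives the sharp replacement for Theorem 2.1.

**Theorem 4.3.** *Assume A1–A3 with $q\ge1$, and fix $B>0$. There is a constant $C_{q,B}$, depending only on $q$ and $B$, such that for $p\le1/2$, $n\ge72L$ and $2e^{-Bn}\le\delta<1$,*
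$$\mathbb P\left(\operatorname{diam}(\Theta_n)>\Big(1+C_{q,B}\big(\tfrac Ln\big)^{\frac1{16(q+2)}}\Big)\frac{2zM^{1/q}}{\sqrt n}\,W_q\Big(\frac{\log(2/\delta)}n\Big)\right)\le\delta.\tag{16}$$

*Proof.* In this proof $C$ may depend on $q$ and $B$. By scaling, let $M=1$. Put
$$\beta=\frac{\log(2/\delta)}n,\qquad W=W_q(\beta),\qquad A=\varepsilon^{-1/(q+2)}.$$
By Lemma 2.1, $1/C\le W\le C$. If $\varepsilon$ exceeds a positive constant depending on $q$ and $B$, then (16) follows from (7). So we may assume that $\varepsilon$ is small.

Choose $R=(7e^{3B})^{1/q}$, which makes the last term of (15) at most $\delta/2$. Let $h=3\varepsilon R$ and $\tau=2\varepsilon/W$. We claim that
$$\mathrm{KL}(Q\|P)\le\beta\quad\Longrightarrow\quad I_{h,\tau}(Q)^{1/2}\ge(1-C/A)/W.\tag{17}$$
Given (17), apply Theorem 4.2 with $w=(1+2C/A)W$. Since $2\varepsilon/w\le\tau$, we get $\beta_*\ge\beta$, and (16) follows.

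To prove (17), let $\zeta$ equal one on $[-A,A]$, vanish outside $[-2A,2A]$, and be linear in between. Let $b(t)=A^{-1}\cos^2(\pi t/(2A))$ on $[-A,A]$, a density with information $\pi^2/A^2$. For a probability density $u$ define
$$\Psi u\doteq\frac{\zeta^2(u+\tau)+b\int(1-\zeta^2)u}{1+\tau\int\zeta^2}.$$
This is the action of a Markov kernel that preserves symmetry. Put $f=Q*\varphi_h$, $Q'=\Psi f$ and $P'=\Psi(P*\varphi_h)$. By data processing, $\mathrm{KL}(Q'\|P')\le\beta$.

The mass moved to $b$ comes from outside $[-A,A]$, so moving it does not increase the $q$-th moment. Hence
$$\int|t|^qdP'\le(1+Ch)^q+4A\tau(2A)^q\le1+C/A.$$
By (3) and scaling, $I(Q')^{1/2}\ge(1-C/A)/W$.

On the other hand, the functional $u\mapsto\int u'^2/u=4\|(\sqrt u)'\|_2^2$ is homogeneous and subadditive. Therefore
$$I(Q')^{1/2}\le2\big\|\big(\zeta\sqrt{f+\tau}\big)'\big\|_2+\frac\pi A\le I_{h,\tau}(Q)^{1/2}+\frac{2\sqrt{1+2A\tau}+\pi}A.$$
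As $A\tau\le C$, the two bounds on $I(Q')$ prove (17). □

Computing $c(x)$ exactly requires an average over all sign vectors. One may instead use its upper bound from Lemma 3.1. The same proofs show that this gives a valid interval containing $\Theta_n$, with the same size guarantees.

## 5 Optimality

Write $\mathbb P_{P,\mu}$ for probabilities under noise law $P$ and center $\mu$. The level $p=p_n$, and with it $L$ and $z$, may now depend on $n$. For a random interval $\mathcal C_n$, let
$$\pi_n(\mathcal C_n,w)\doteq\sup_{P\in\mathcal P,\ \mu\in\mathbb R}\mathbb P_{P,\mu}\left(\operatorname{diam}(\mathcal C_n)>\frac{2zw}{\sqrt n}\right).$$
The supremum over $\mu$ excludes superefficiency. It has no effect for translation equivariant intervals such as $\Theta_n$.

**Theorem 5.1.** *Let $\mathcal P$ be a weakly compact class of laws symmetric about zero, for example a single law. Let $\beta\ge0$, $p_n\le1/2$ and $\log(1/p_n)=o(n)$.*

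*(a) If $w>W(\mathcal P,\beta)$, then*
$$\limsup_{n\to\infty}\frac1n\log\pi_n(\Theta_n,w)<-\beta.$$

*(b) If $0<w<W(\mathcal P,\beta)$, then every sequence of valid intervals satisfies*
$$\liminf_{n\to\infty}\frac1n\log\pi_n(\mathcal C_n,w)\ge-\beta.$$
*If moreover $\beta=0$, then $\liminf_n\pi_n(\mathcal C_n,w)>0$.*

The competitor in (b) may be designed for the given $\mathcal P$, $\beta$ and $w$. The interval in (a) is the same for all of them.

*Proof of (a).* Fix $w'$ with $W(\mathcal P,\beta)<w'<w$. By tightness, choose $R$ so that the last term of (15) is at most $e^{-n(\beta+1)}$ throughout $\mathcal P$. Apply Theorem 4.2 with $w'$. Since $\varepsilon\to0$, it suffices to show that $\liminf_n\inf_{P\in\mathcal P}\beta_*>\beta$.

If this fails, there are $P_k\in\mathcal P$, laws $Q_k$ and $h_k,\tau_k\to0$ with
$$\limsup_k\mathrm{KL}(Q_k\|P_k)\le\beta,\qquad I_{h_k,\tau_k}(Q_k)\le w'^{-2}.$$
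The $Q_k$ are tight, because $Q(S)\log(1/P(S))\le\mathrm{KL}(Q\|P)+\log2$ for every Borel set $S$. Pass to weak limits $P\in\mathcal P$ and $Q$. Joint lower semicontinuity gives $\mathrm{KL}(Q\|P)\le\beta$.

For $v\in C_c^1$ and $f_k=Q_k*\varphi_{h_k}$,
$$\int(2v'-v^2)f_k-\tau_k\int v^2=\int\big(-2vf_k'-v^2(f_k+\tau_k)\big)\le I_{h_k,\tau_k}(Q_k).$$
Letting $k\to\infty$ and using (2), we obtain $I(Q)\le w'^{-2}$. This contradicts $w'>W(\mathcal P,\beta)$. □

*Proof of (b).* Choose $P\in\mathcal P$ and $Q$ with $\mathrm{KL}(Q\|P)\le\beta$ and $I\doteq I(Q)<w^{-2}$. Both functionals are convex in $Q$ and invariant under its reflection, so we may take $Q$ symmetric. Fix $w'$ with $w<w'<I^{-1/2}$, and let $\mathcal E_n\doteq\{\operatorname{diam}(\mathcal C_n)>2zw/\sqrt n\}$. We first show that
$$\liminf_n\ \sup_\mu\ \mathbb P_{Q,\mu}(\mathcal E_n)>0.\tag{18}$$
It is enough to consider subsequences along which $p_n$ converges to some $p_*$.

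*Case $p_*>0$.* Finite information makes the location model of $Q$ differentiable in quadratic mean. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) then gives, for any estimators $\hat\mu_n$ and any $y>0$,
$$\liminf_n\ \sup_\mu\ \mathbb P_{Q,\mu}\big(\sqrt n\,|\hat\mu_n-\mu|>y\big)\ge2\bar\Phi(y\sqrt I).$$
Randomized estimators are covered by appending an independent uniform variable to each observation.

Let $\hat\mu_n$ be the midpoint of $\mathcal C_n$, or zero if there is none. Take $y=w'\bar\Phi^{-1}(p_*/2)$. For large $n$, the probability on the left is at most $p_n+\mathbb P_{Q,\mu}(\mathcal E_n)$. The right side exceeds $p_*$, which proves (18).

*Case $p_*=0$.* Let $f$ be the density of $Q$, and let $\theta=\pm zw'/\sqrt n$. The density $k=(f+f(\cdot-2\theta))/2$ is symmetric about $\theta$. Put $u=f/k-1\in[-1,1]$ on $\{k>0\}$. Then
$$H\doteq\int k\big(1-\sqrt{1-u^2}\big)=\tfrac12\big\|\sqrt f-\sqrt{f(\cdot-2\theta)}\big\|_2^2\le\frac{I\theta^2}2.$$
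Reflection about $\theta$ changes the sign of $u$, so
$$\int f\log\frac fk=\int k\,\frac{(1+u)\log(1+u)+(1-u)\log(1-u)}2\le H.$$
The inequality follows by integrating $\operatorname{artanh}y\le y/\sqrt{1-y^2}$ over $[0,|u|]$. Since $y\log^2y\le(y-1)^2$, we also have $\int f\log^2(f/k)\le\int ku^2\le2H$.

Now $nH\le\gamma L$ with $\gamma=Iw'^2<1$, and $L\to\infty$. By Chebyshev's inequality, $\sum_i\log(f/k)(Y_i)\le(1+\gamma)L/2$ with $\mathbb P_{Q,0}$-probability tending to one. Validity under $k$ gives
$$\mathbb P_{Q,0}(\theta\notin\mathcal C_n)\le o(1)+e^{(1+\gamma)L/2}p_n\to0.$$
This holds for both signs of $\theta$. Hence $\mathbb P_{Q,0}(\mathcal E_n)\to1$, and (18) follows.

*Change of measure.* For every $\nu>0$,
$$\mathbb P_{P,\mu}(\mathcal E_n)\ge e^{-n(\beta+\nu)}\left[\mathbb P_{Q,\mu}(\mathcal E_n)-\mathbb P_{Q,0}\Big(\sum_i\log\frac{dQ}{dP}(Y_i)>n(\beta+\nu)\Big)\right].$$
The last probability tends to zero by the law of large numbers, so (18) proves the first claim. If $\beta=0$, then $Q=P$, and (18) proves the second. □

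In particular, the constant in Theorem 4.3 cannot be improved.

**Corollary 5.1.** *Fix $q,M>0$, and let $p_n$ be as in Theorem 5.1. Suppose that $\delta_n\to0$ and $\log(1/\delta_n)/n\to\beta<\infty$. The smallest size that a valid interval can guarantee with probability $1-\delta_n$, uniformly under A1–A3, is*
$$(1+o(1))\,\frac{2zM^{1/q}\,W_q(\beta)}{\sqrt n},$$
*and $\Theta_n$ attains it.*

*Proof.* Let $M=1$. The class $\mathcal P_q$ is weakly compact, so part (a) gives the upper bound. For $\beta=0$, the lower bound is the last claim of (b).

Let $\beta>0$. The class $\mathcal P_q$ and the information are convex, and the divergence is jointly convex. So the finite function $W_q^{-2}$ is convex, and hence continuous at $\beta$. Every $w<W_q(\beta)$ therefore satisfies $w<W_q(\beta')$ for some $\beta'<\beta$. Part (b) at $\beta'$ shows that $\pi_n(\mathcal C_n,w)>\delta_n$ for large $n$. □

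By Lemma 2.1, the optimal size has order $M^{1/q}\delta^{-1/(qn)}\sqrt{\log(2/p)/n}$. In particular, $\delta$ has no first-order effect unless it is exponentially small.

## 6 Examples

**Finite variance.** The Cramér–Rao inequality gives $W_2(0)=1$. Suppose that $\log(1/p)$ and $\log(1/\delta)$ are $o(n)$. Then $\Theta_n$ has length at most $(1+o(1))\,2z\sigma/\sqrt n$ with probability $1-\delta$, uniformly over all symmetric laws with variance $\sigma^2$. This is the length of the classical interval for normal data with known variance.

**Other moments.** At $\beta=0$, (3) is a classical least-information problem (Huber and Ronchetti, 2009, Chapter 4; Ernst, 2017). The minimum of $I(P)/4+\int|t|^qdP$ is the lowest eigenvalue $E_q$ of $-d^2/dt^2+|t|^q$. It is attained by the square of the even ground state. Optimizing over dilations gives
$$W_q(0)^{-2}=2q\left(\frac{2E_q}{q+2}\right)^{1+2/q}.$$
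For $q=1$, the Airy equation gives $E_1\approx1.0188$ and $W_1(0)\approx1.263$. In this case (1) does not tend to zero, whereas the optimal size is about $2.53\,zM/\sqrt n$.

**Normal data.** Let $P=N(0,\sigma^2)$. If $\int t^2dQ=y\sigma^2$, then $I(Q)^{-1}\le y\sigma^2$ and $\mathrm{KL}(Q\|P)\ge(y-1-\log y)/2$. Both are equalities for centered normal $Q$. Hence $W(\{P\},\beta)=\sigma\sqrt y$, where $y\ge1$ solves
$$\tfrac12(y-1-\log y)=\beta.$$
This is the large deviation exponent of the sample variance. Thus the length of $\Theta_n$ has the same upper tail exponent as that of Student's interval, although $\Theta_n$ is exact under every symmetric law.

## 7 Conclusions

We constructed an exact confidence interval for a center of symmetry that uses only the sample and the significance level. Its PAC size is governed by the least Fisher information in a divergence ball around the true law. No valid interval has a better tail exponent, even if it is designed for that law. Over moment classes this identifies the minimax size together with its constant.

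The lower bounds are asymptotic, and sharpness is proved for $\log(1/p)=o(n)$. When $W(\mathcal P,\beta)=0$, as for a discrete law, we show that the size is $o(z/\sqrt n)$ but do not find its order. We have not evaluated $\varepsilon_0$ or optimized the remainders in (15) and (16), which decay slowly. A version that is efficient at moderate sample sizes is left for future work.

# Supplementary Materials

Throughout, $\varepsilon\le\varepsilon_0$, and we use $L\ge\log2$. The quantities $T$, $a_i$, $D$, $c$ and $s^2J$ are scale invariant. At a point where $s>0$ we may therefore assume $s=1$, so that $h=\tau=\varepsilon$.

## S1 Kernel Estimates

Write $\|v\|_*\doteq\|v\|_1+\|v\|_\infty$. Let $u$ be the $k$-th derivative of $f$, of $f(-\,\cdot)$ or of $g$, where $k\le3$. By the Cauchy–Schwarz inequality, $u^2/g$ is at most twice an average of translates of $(\varphi_h^{(k)})^2/\varphi_h$. Hence
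$$\int\frac{u^2}g\le C\varepsilon^{-2k},\qquad\sup\frac{u^2}g\le C\varepsilon^{-2k-1}.$$
Using $\|u\|_1^2\le\int u^2/g$ and $g+\tau\ge2\sqrt{g\tau}$, we obtain
$$\Big\|\frac u{\sqrt g}\Big\|_2\le C\varepsilon^{-k},\qquad\Big\|\frac u{g+\tau}\Big\|_*\le C\varepsilon^{-k-1}.\tag{S1}$$
In particular, $\|\chi\|_*\le C\varepsilon^{-2}$. The same argument with $f$ in place of $g$ gives $\|f'/(f+\tau)\|_*\le C\varepsilon^{-2}$.

## S2 Proof of Lemma 3.1

**The bound on $J$.** By Chebyshev's inequality, $g$ has mass at least $\frac23(1-\varepsilon)$ on $[-1-\sqrt\varepsilon,1+\sqrt\varepsilon]$. So $\max g\ge(1-\sqrt\varepsilon)/3$. On $S=\{g>\sqrt\varepsilon\}$ we have $g+\tau\le(1+\sqrt\varepsilon)g$. Therefore
$$2(\max g-\sqrt\varepsilon)\le\int_S|g'|\le\sqrt{J(1+\sqrt\varepsilon)}.$$
Thus $\sqrt J\ge\frac23-C\sqrt\varepsilon\ge0.66$. It follows that $|a_i|\le C\varepsilon^{-2}/\sqrt n$, which also holds when $s=0$.

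**The bound on $c$.** We use Lindeberg's replacement method with a multiplicative error. The logistic distribution function $\Lambda$ satisfies $|\Lambda^{(k)}|\le\Lambda$ for $k\le3$. For any random variable $V$, the increasing function $H(t)=\mathbb E\Lambda(t+V)$ thus satisfies $|H'''(t)|\le H(t)\le e^{|t|}H(0)$.

Let $Z$ be standard normal and $|b|\le1$. Taylor's formula and $\mathbb EH(bZ)\ge H(0)/2$ give
$$\mathbb EH(b\alpha_1)\le\mathbb EH(bZ)+C|b|^3H(0)\le e^{C|b|^3}\,\mathbb EH(bZ).$$
Apply this successively to $b_i=a_i/\eta$. We have $|b_i|\le C\varepsilon^5$, and $\sum b_i^2\le L/\varepsilon^2$ by (5). For $y\ge0$ we obtain
$$\mathbb P\big(|T(\alpha x)+\eta\xi|>y\big)\le e^{C\varepsilon^3L}\,\mathbb P\big(\big|\|a\|_2Z+\eta\xi\big|>y\big)\le e^{C\varepsilon^3L}\,\mathbb P\big(|Z+\eta\xi|>y\big).$$
The second step holds because $\xi$ is symmetric and unimodal and $\|a\|_2\le1$.

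Let $\nu=\varphi_1(z)/\bar\Phi(z)$. The usual bounds on Mills' ratio give $\sqrt L/C\le\nu\le C\sqrt L$. Since $\bar\Phi$ is log-concave, $\bar\Phi(z+t)\le\frac p2e^{-\nu t}$ for all real $t$. Hence, for $t\ge0$,
$$\mathbb P(|Z+\eta\xi|>z+t)\le p\,e^{-\nu t}\,\mathbb Ee^{\nu\eta\xi}\le p\,e^{-\nu t+C\varepsilon^2}.$$
Take $t=C_1\varepsilon\sqrt L$ with a large absolute constant $C_1$. Then $\mathbb P(|T(\alpha x)+\eta\xi|>z+t)\le pe^{-2\varepsilon L}$. By (4), the event in (6) with $c=z+t$ fails with probability at most
$$p\big(4^{-\varepsilon}+2^{1-1/(2\varepsilon^2)}\big)<p.$$
Thus $c(x)\le z+t$. □

## S3 Proof of Lemma 4.2

By Lemma 4.1, $s_\theta>0$ on $G$. The quantities $J$, $a_i$ and $T$ are smooth functions of $(\theta,s)$ for $s>0$, so they are locally Lipschitz in $\theta$. Derivatives below are taken at a point where $s_\theta$ is differentiable, normalized to $s_\theta=1$. There $|\dot h|,|\dot\tau|\le\varepsilon$.

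**Step 1: variation of the score.** Let $\Delta=f-g$ be the odd part of $f$. Since $\partial_h\varphi_h=h\varphi_h''$, we have $\dot f=f'+h\dot hf''$. Its even and odd parts are
$$\dot g=\Delta'+h\dot h\,g'',\qquad\dot\Delta=g'+h\dot h\,\Delta''.$$
So $\dot g$ and $\dot g'$ obey (S1) with $k=1$ and $k=2$, respectively. We have
$$\dot\chi=-\frac{\dot g'}{g+\tau}-\chi\,\frac{\dot g+\dot\tau}{g+\tau},\qquad\dot J=-\int\big(2\chi\dot g'+\chi^2(\dot g+\dot\tau)\big).$$
Using (S1), $\int\chi^2(g+\tau)=J$ and $J\ge0.4$, we get
$$\|\dot\chi\|_*\le C\varepsilon^{-4},\qquad|\dot J|\le C\varepsilon^{-2}(\sqrt J+J)\le C\varepsilon^{-2}J.\tag{S2}$$
The derivative of $(\chi*\varphi_h)(Y_i-\theta)$ is at most $\|\dot\chi\|_\infty+C\|\chi\|_\infty/\varepsilon$ in absolute value. Consequently
$$|\dot a_i|\le C\varepsilon^{-4}/\sqrt n.\tag{S3}$$

**Step 2: the odd part is small.** Since $\theta\in G$, the vector $x=Y-\theta$ satisfies
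$$|F_x(t)-F_{-x}(t)|\le2\lambda+\big[F_x(t+2\lambda)-F_x(t-2\lambda)\big].$$
The bracket has integral $4\lambda$. As $\Delta=\frac12\varphi_h'*(F_x-F_{-x})$, for $k\le2$ we obtain
$$\|\Delta^{(k)}\|_\infty\le\lambda\|\varphi_h^{(k+1)}\|_1+2\lambda\|\varphi_h^{(k+1)}\|_\infty\le C\varepsilon^{5-k}.\tag{S4}$$
This step does not require $s_\theta$ to be differentiable.

**Step 3: the slope of $T$.** We have $T=N\sqrt{n/J}$, where $N=\int\chi f=\int\chi\Delta$. By (S2) and (S4), $|N|\le C\varepsilon^3$ and
$$\dot N=\int\dot\chi\,\Delta+\int\chi g'+h\dot h\int\chi\Delta''=-J+O(\varepsilon).$$
Therefore
$$\dot T=\sqrt{\frac nJ}\Big(\dot N-\frac{N\dot J}{2J}\Big)=\sqrt{\frac nJ}\,\big(-J+O(\varepsilon)\big).$$
Since $J\ge0.4$, this is the first part of (10).

**Step 4: the information.** Put $v=f'/(f+\tau)$, so that $\|v\|_*\le C\varepsilon^{-2}$. By (S4),
$$J\ge\int\big(2vg'-v^2(g+\tau)\big)=I_{h,\tau}(\hat P_n)-\int(2v\Delta'-v^2\Delta)\ge I_{h,\tau}(\hat P_n)-C\varepsilon.$$
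Using $J\ge0.4$ again gives (11), at every $\theta\in G$.

**Step 5: the slope of $c$.** Let $T_\alpha$ and $D_\alpha$ be the values of $T$ and $D$ at $\alpha(Y-\theta)$, and put $\omega_\alpha=\min\{1,(2-D_\alpha/\lambda)_+\}$. The left side of (6) at threshold $b$ is
$$\Pi(b,\theta)=\mathbb E_\alpha\Big[\omega_\alpha\Big\{\Lambda\Big(\frac{b-T_\alpha}\eta\Big)-\Lambda\Big(\frac{-b-T_\alpha}\eta\Big)\Big\}\Big].$$
Thus $\partial_b\Pi=\mathbb E_\alpha[\omega_\alpha k_\alpha]$, where
$$k_\alpha=\frac1\eta\Big\{\Lambda'\Big(\frac{b-T_\alpha}\eta\Big)+\Lambda'\Big(\frac{-b-T_\alpha}\eta\Big)\Big\}\le\frac1\eta.$$

By Lemma 3.1 we only need $0\le b\le3\sqrt L$. By (4), (5) and Chebyshev's inequality, $\omega_\alpha=1$ and $|T_\alpha|\le2$ hold together with probability at least $1/2$. Since $\Lambda'(t)\ge e^{-|t|}/4$,
$$\partial_b\Pi\ge\frac{e^{-6L/\varepsilon}}{8\eta}.\tag{S5}$$

Next we bound $\partial_\theta\Pi$. Suppose that $\|x-\tilde x\|_\infty\le d$, $s(\tilde x)>0$, and $x$ is $(vs(x),v)$-symmetric with $v\le1$. Then $\tilde x$ is $(vs(\tilde x)+3d,v)$-symmetric, so $D(\tilde x)\le D(x)+3d/s(\tilde x)$. Hence $\omega_\alpha$ is locally Lipschitz, with $|\dot\omega_\alpha|\le3/\lambda$ in our normalization. At almost every $\theta$, all the finitely many functions $\omega_\alpha$ are differentiable.

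Call $\alpha$ *regular* if $D_\alpha<\lambda$ and $|\dot T_\alpha|\le\lambda\sqrt n\,\|\dot a\|_2$. Since $\dot T_\alpha=\sum_i\alpha_i\dot a_i$, Hoeffding's inequality and (4) show that the other sign vectors have total probability at most $4e^{-L/(2\varepsilon^2)}$.

For regular $\alpha$ we have $\dot\omega_\alpha=0$, and $|\dot T_\alpha|\le C\varepsilon^3\sqrt n$ by (S3). For every $\alpha$ we have $|\dot T_\alpha|\le C\varepsilon^{-4}\sqrt n$. As $\eta\le1$, it follows that
$$|\partial_\theta\Pi|\le\mathbb E_\alpha\big[\omega_\alpha k_\alpha|\dot T_\alpha|+|\dot\omega_\alpha|\big]\le C\varepsilon^3\sqrt n\,\partial_b\Pi+\frac{C\sqrt n}{\varepsilon^7\eta}\,e^{-L/(2\varepsilon^2)}.$$
For small $\varepsilon_0$ we have $\varepsilon^{-10}e^{6L/\varepsilon-L/(2\varepsilon^2)}\le1$, so (S5) absorbs the last term. Undoing the normalization, we have shown that for almost every $\theta$ and all $b\in[0,3\sqrt L]$,
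$$|\partial_\theta\Pi|\le\frac{C\varepsilon^3\sqrt n}{s_\theta}\,\partial_b\Pi.$$

Consider an interval on which $s_\theta\ge s_0>0$, and put $\ell=C\varepsilon^3\sqrt n/s_0$. Fix $\theta_0$ in this interval. Along either ray $b=c_{\theta_0}+\ell|\theta-\theta_0|$, the function $\Pi$ is absolutely continuous and does not decrease as $\theta$ moves away from $\theta_0$, as long as $b\le3\sqrt L$. Hence
$$c_\theta\le c_{\theta_0}+\ell|\theta-\theta_0|.$$
Once the ray exceeds $3\sqrt L$, the same inequality follows from Lemma 3.1. Exchanging $\theta$ and $\theta_0$ shows that $c$ is $\ell$-Lipschitz on the interval. Shrinking the interval around a given point proves the second part of (10). □
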